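\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal R_{\mathrm{KKT}}}
\newcommand{\Pd}{\Phi^{\mathrm{det}}}
\newcommand{\Pran}{\Phi^{\mathrm{ran}}}
\newcommand{\Ed}{\mathcal E_K^{\mathrm{det}}}
\newcommand{\Er}{\mathcal E_K^{\mathrm{ran}}}

\title{\LARGE\bf Widths of the Uncertainty Set and the Limits of Anytime-Feasible Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anytime-feasible methods that guard against every admissible gradient error can stall at a residual as large as that error. We determine how much can be gained from the exact function values that such methods already use. Consider $L$-smooth nonconvex problems in dimension $n\ge5$ with at least one inequality constraint, a strictly feasible start, and objective gap at most $\Delta$. Gradient errors lie in a known compact, convex, symmetric set $D$ of radius at most $\sqrt{L\Delta}$. For every such $D$, the best Fritz John residual that a deterministic method can guarantee with $K$ oracle calls is, up to absolute constants, $\min_k\{\sqrt{(k+1)L\Delta/K}+c_k(D)\}$, where $c_k(D)$ is the $k$th Gelfand width. The lower bound allows infeasible queries, needs only one uncertain gradient, and also applies to approximate KKT points. The matching method queries only strictly feasible points. For randomized methods and a fixed number of constraints, the same formula holds with a randomized width. Randomization gains only a constant factor for ellipsoids, but it can gain an unbounded factor for $\ell_1$ balls.
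\end{abstract}

\section{INTRODUCTION}

An optimizer that runs in real time may be interrupted, so each of its iterates should be feasible. Its gradients often come from an imperfect model. Sharifi, Wang, and Fazlyab~\cite{swf} address both issues with SS-SOCP, a method that assumes exact function values and makes its search direction robust to all gradient errors in a Euclidean ball. They prove strict feasibility, an $O(1/K)$ bound on the mean squared direction norm, and approximate stationarity when the direction vanishes.

That stationarity guarantee depends on the size of the error and cannot reflect its shape. Yet an error may be smooth along a trajectory, or concentrated on a few unknown coordinates. Exact function values can measure such an error, at the cost of evaluations that could have been spent on descent. How far can the guarantee be improved for a given uncertainty set $D$?

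We answer this question for all compact, convex, symmetric sets of radius at most $\sqrt{L\Delta}$, where $L$ is the smoothness constant and $\Delta$ bounds the initial objective gap. For nonconvex problems with $n\ge5$ variables, at least one constraint, and a strictly feasible start, the optimal deterministic Fritz John residual after $K$ calls has order
\begin{equation}\label{eq:main}
\min_{k\ge0}\Big\{\sqrt{(k+1)L\Delta/K}+c_k(D)\Big\}.
\end{equation}
Here the Gelfand width $c_k(D)$ measures the uncertainty left by the best $k$ linear measurements. The main contribution is the lower bound. It shows that the costs of descent and measurement \emph{multiply}: in the worst case, no method can avoid paying for new measurements by reusing old ones or by jumping ahead. We also prove a randomized counterpart, tight for a fixed number of constraints.

\subsection{Related Work}
Feasible descent with exact gradients is classical~\cite{pp,ast}, and our direction subproblem is that of Pironneau and Polak~\cite{pp}. Noise-tolerant SQP is studied in~\cite{obn}, and lower bounds for biased stochastic derivatives appear in~\cite{sb}.

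For unconstrained problems, let $T=L\Delta/\varepsilon^2$. Reaching gradient norm $\varepsilon$ takes $\Omega(T)$ exact gradients in high dimension~\cite{cdhs}, and this bound was recently extended to fixed dimension~\cite{opw,zls}. With exact values alone, Xia and Yuan~\cite{xy} prove a randomized $\Omega(nT)$ bound, and Peng, Tang, and Jia~\cite{ptj} prove a deterministic one that also covers gradient projections. Both need $n\gtrsim T\log T$. By using one nonconvex constraint, we obtain a product bound for general uncertainty sets in every dimension $n\ge5$, with no relation between $n$ and $T$. Our construction builds on hidden paths~\cite{vav}, clocked random walks from local search~\cite{aar,zhang}, and resisting oracles~\cite{ny}, which~\cite{ptj} also applies stage by stage.

The link between Gelfand widths and the recovery of a single vector is classical~\cite{tww}. Finite differences have been used to exploit compressible gradients~\cite{zoro,grace}, a few directions of model mismatch~\cite{cfb}, and gradient hints~\cite{rqm,cmj}. Our randomized method tracks gradients in the manner of~\cite{sega,cmj}. To our knowledge, no matching lower bound for general uncertainty sets was previously available.

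\section{Background and Problem Statement}

\subsection{Problem Statement}
Write $[m]=\{1,\dots,m\}$ with $m\ge1$. The problem is
\[
f^\star=\inf_{x\in\mathcal F}f_0(x),\quad
\mathcal F=\{x\in\R^n: f_i(x)\le0,\ i\in[m]\}.
\]
One oracle call at $x$ returns, for all $0\le i\le m$, the value $f_i(x)$ and an estimate $\widehat{\nabla f}_i(x)$. Norms are Euclidean.

\begin{assumption}[Problem class]\label{a:class}
Each $\nabla f_i$ is $L$-Lipschitz on $\R^n$. A strictly feasible $x^0$ with $f_0(x^0)-f^\star\le\Delta$ is given.
\end{assumption}

\begin{assumption}[Uncertainty]\label{a:noise}
Every reply satisfies $\nabla f_i(x)-\widehat{\nabla f}_i(x)\in D_i$. Each $D_i=-D_i$ is nonempty, compact, and convex, with radius $\rho_i=\max_{d\in D_i}\|d\|\le\sqrt{L\Delta}$.
\end{assumption}

A method knows $L,\Delta>0$, the sets $D_i$, and its budget $K\ge1$. It chooses its queries and its output by Borel rules, possibly using a random seed. Queries may be infeasible, and the output need not have been queried. Only oracle calls are counted.

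\begin{definition}[Residuals]
For $x\in\mathcal F$ and $\mu\in\R_+^{m+1}$, let
\[
R(x,\mu)^2=\Big\|\sum_{i=0}^m\mu_i\nabla f_i(x)\Big\|^2+4L\sum_{i=1}^m\mu_i|f_i(x)|.
\]
The Fritz John residual $\cR(x)$ is the minimum of $R(x,\mu)$ over the unit simplex. The KKT residual $\cK(x)$ is its infimum subject to $\mu_0=1$. Both are $+\infty$ outside $\mathcal F$.
\end{definition}

If $\cK(x)<\varepsilon\le4L$, then $x$ is an $\varepsilon$-KKT point in the sense of~\cite{swf}. Call a problem \emph{$\Lambda$-regular} if $\|\nabla f_0(x)\|\le\Lambda R(x,\mu)$ for all $x\in\mathcal F$ and all $\mu$ in the simplex with $\mu_0=0$. On a compact feasible set, the Mangasarian--Fromovitz constraint qualification (MFCQ) implies this for some $\Lambda>0$.

\begin{lemma}[Comparison of residuals]\label{l:kkt}
A $\Lambda$-regular problem satisfies $\cR\le\cK\le2(1+\Lambda)\cR$.
\end{lemma}
\begin{proof}See Section~\ref{p:kkt}.\end{proof}

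Let $\Ed$ and $\Er$ be the optimal worst-case values of $\E\,\cR(\text{output})$ over deterministic and randomized methods, respectively. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

\subsection{The Robust SOCP Direction}
With the radii $\rho_i$ as error bounds, SS-SOCP~\cite{swf} minimizes
\[
\tfrac12\|u\|^2+\widehat{\nabla f}_0(x)^\top u+\rho_0\|u\|
\]
subject to robust barrier constraints, which $u=0$ satisfies. Take $d\in D_0$ with $\|d\|=\rho_0$, and let $f_0(x)=d^\top x+\frac L2\|x\|^2$, $\widehat{\nabla f}_0(x)=Lx$, and $f_i\equiv-\Delta$ for $i\in[m]$. The method stops at $x^0=0$, where $\cR=\rho_0$. Replacing $\rho_0\|u\|$ by the support function of $D_0$ does not change this outcome.

\subsection{Widths of the Uncertainty Set}
The Gelfand widths of a compact, convex, symmetric set $D$ are
\[
c_k(D)=\inf_{\operatorname{codim}E\le k}\ \max_{d\in D\cap E}\|d\|,\qquad k=0,1,\dots,
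\]
where $E$ ranges over linear subspaces.

We also need a randomized analogue. A \emph{$k$-probe strategy} $S$ acts on an unknown vector $d$ by choosing $y_1,\dots,y_{k+1}$ in the unit ball. Each $y_t$ is a Borel function of the earlier answers $y_1^\top d,\dots,y_{t-1}^\top d$. Its guess is $S(d)=y_{k+1}$.

\begin{definition}[Randomized width]
Fix $\beta=10^{-4}$. A radius $r>0$ is \emph{$k$-hard} if some probability law on $D[r]=\{d\in D:r\le\|d\|\le2r\}$ satisfies
\[
\E\,(S(d)^\top d)^2\le\beta r^2
\]
for every $k$-probe strategy $S$. Let $\omega_k(D)$ be the supremum of the $k$-hard radii, or $0$ if there are none.
\end{definition}

By scaling, every positive $r<\omega_k(D)$ is $k$-hard. Both widths are homogeneous in $D$, nonincreasing in $k$, at most the radius of $D$, and zero for $k\ge n$. With $\eta=\sqrt{L\Delta/K}$, define
\begin{align*}
\Pd(D)&=\min_{k\ge0}\{\eta\sqrt{k+1}+c_k(D)\},\\
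\Pran(D)&=\min_{k\ge0}\{\eta\sqrt{k+1}+\omega_k(D)\}.
\end{align*}

\section{Optimal Accuracy}

\subsection{Lower Bound via a Locked Corridor}
Our feasible set is a corridor that follows a random walk through $T$ stages. To pass a stage, a method must either find a direction correlated with a hidden key or guess where the corridor continues. The gradient error conceals the key. We make guessing as costly as finding the key by spending only logarithmically many coordinates on the walk.

Fix integers $T\ge1$ and $0\le s\le n-5$, and write
\[
x=(z,p,y)\in\R\times\R^{s+3}\times\R^{n-s-4}.
\]
Stage $j\in\{0,\dots,T-1\}$ is the slab $j\le z<j+1$. It has a \emph{step} $\xi_j\in\R^{s+3}$ with $\|\xi_j\|\le9$, and a \emph{key} $v_j\in\R^n$ whose $y$-block $\bar v_j$ satisfies $1\le\|\bar v_j\|\le4$.

We use four fixed functions with Lipschitz derivatives:
\begin{itemize}
\item $\phi(t)=\sin(\frac\pi2(t-3))$ on $[2,4]$, extended by $-1$ on the left and $1$ on the right;
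\item $\chi(t)=(1+\phi(6t))/2$, which is $0$ for $t\le\frac13$ and $1$ for $t\ge\frac23$;
\item $a(t)=\sin^2(\frac{3\pi}2\min\{t,1-t,\frac13\})$ on $[0,1]$;
\item a nonincreasing $h$ that equals $4(2-t)_+^2$ for $t\ge-24$ and is constant for $t\le-25$.
\end{itemize}
Let $P(z)=\sum_j\chi(z-j)\xi_j$. In stage $j$, abbreviate $a=a(z-j)$ and $\sigma=\bar v_j^\top y$. Outside the stages, set $a=\sigma=0$. Define
\begin{equation}\label{eq:hard}
\begin{aligned}
q&=\|p-P(z)\|^2+\tfrac19\|y\|^2+a\psi(\sigma)+(z-T)_+^2,\\
f_0&=-z+a\Psi(\sigma),\qquad f_1=\phi(q),\qquad x^0=0.
\end{aligned}
\end{equation}
Any further constraints are identically $-1$, so $\mathcal F=\{q\le3\}$. There are two types of instance.

\emph{Uncertain constraint.} Take $\Psi=0$ and $\psi=h$. In stage $j$, the estimate of $\nabla f_1$ is $\nabla f_1-\theta v_j$, where $\theta=\phi'(q)a\psi'(\sigma)$.

\emph{Uncertain objective.} Take $\Psi=h$ and $\psi(t)=2-2\phi(2t)$. In stage $j$, the estimate of $\nabla f_0$ is $\nabla f_0-\theta v_j$, where $\theta=a\Psi'(\sigma)$.

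All other estimates are exact.

\begin{lemma}[Geometry]\label{l:geo}
There are absolute constants $\ell\ge1$ and $0<\kappa\le\frac13$ such that both types have the following properties.
\begin{enumerate}
\item The gradients are $\ell$-Lipschitz, $\|\nabla f_0\|\le\ell$, and $|\theta|\le\ell$. The optimum is attained, and $f_0(0)-f^\star\le T+2$.
\item On $\mathcal F$, $\|\nabla f_1\|^2+|f_1|\ge\kappa^2$.
\item On $\mathcal F\cap\{z\le T\}$, $\|\nabla f_0+\lambda\nabla f_1\|\ge\kappa$ for all $\lambda\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{p:geo}.\end{proof}

Say that a method \emph{succeeds} if its output is feasible and has $z>T$.

\begin{lemma}[Cost of the corridor]\label{l:hide}
Fix a type, and let $s\ge4$, $k'=s+4+2^{s-3}$, and $T\ge128(K+1)2^{-s}$. Let $V$ be compact, convex, and symmetric.
\begin{enumerate}
\item If $c_{k'}(V)>2$, every deterministic method fails on some instance with keys in $V$.
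\item If $\omega_{k'}(V)>2$, every randomized method fails with probability at least $\frac12$ on some instance with keys in $V$.
\end{enumerate}
For $s=0$ and $T\ge128(K+1)$, both conclusions hold with arbitrary fixed keys and exact gradients.
\end{lemma}
\begin{proof}See Section~\ref{p:hide}.\end{proof}

\begin{theorem}[Lower bound]\label{t:lower}
There are absolute constants $C,\Lambda_0$ with the following property. Let $n\ge5$, let the sets be as in Assumption~\ref{a:noise}, and fix $i\in\{0,\dots,m\}$. For every deterministic method with $K$ calls, there is an instance on which its output $x$ is infeasible or satisfies
\begin{gather*}
\cR(x)\ge\Pd(D_i)/C,\\
\inf_{\lambda\ge0}\Big\|\nabla f_0(x)+\sum_{l=1}^m\lambda_l\nabla f_l(x)\Big\|\ge\Pd(D_i)/C.
\end{gather*}
For randomized methods, the same holds with $\Pran(D_i)$ and with probability at least $\frac12$. The instances satisfy Assumptions~\ref{a:class}--\ref{a:noise} and MFCQ, are $\Lambda_0$-regular, and report every gradient other than $\nabla f_i$ exactly.
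\end{theorem}
\begin{proof}See Section~\ref{p:lower}.\end{proof}

These instances meet the assumptions of~\cite{swf}. The second inequality excludes approximate KKT points whatever complementarity tolerance is used.

\subsection{A Matching Anytime-Feasible Method}
Suppose a strictly feasible $x$ has been queried. A \emph{probe} along $y$ with tolerance $\zeta>0$ is one call at $x+\tau y$. We choose $\tau>0$ so that $L\tau\|y\|^2\le2\zeta$ and, for all $i\in[m]$,
\[
f_i(x)+\tau\|y\|\big(\|\widehat{\nabla f}_i(x)\|+\rho_i\big)+\tfrac L2\tau^2\|y\|^2<0.
\]
By smoothness, the probed point is strictly feasible, and each quotient $\partial_i=(f_i(x+\tau y)-f_i(x))/\tau$ is within $\zeta$ of $\nabla f_i(x)^\top y$. Given an approximation $g_i$, a probe therefore measures the error $e=\nabla f_i(x)-g_i$ along $y$.

\begin{lemma}[Correction]\label{l:corr}
Let $D$ be compact, convex, and symmetric. Suppose an unknown $e\in2D$ can be probed to any positive tolerance.
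\begin{enumerate}
\item If $r>c_k(D)$, at most $k$ fixed probes give $\hat e$ with $\|e-\hat e\|\le4r$.
\item If $r>\omega_k(D)$, at most $k+2$ randomized probes give $\hat e$ with
$\E\|e-\hat e\|^2\le(1-\gamma)\|e\|^2+2r^2$, where $\gamma=\beta/200$.
\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{p:corr}.\end{proof}

Set $b_0=0$ and $b_i=f_i(x)$ for $i\in[m]$. Define the direction $u$ and the estimated residual $\hat R\ge0$ by solving
\begin{equation}\label{eq:dir}
-\frac{\hat R^2}{4L}=\min_u\Big\{\max_{0\le i\le m}(b_i+g_i^\top u)+L\|u\|^2\Big\}.
\end{equation}
If $u\ne0$, probe along $u$ with tolerance $L\|u\|^2/4$, and set $x^+=x+u$ provided that
\begin{equation}\label{eq:test}
\partial_i\le g_i^\top u+\hat R^2/(8L),\qquad 0\le i\le m.
\end{equation}
In all other cases, set $x^+=x$.

\begin{lemma}[Safeguarded step]\label{l:step}
Let Assumption~\ref{a:class} hold and let $x$ be strictly feasible. Put $\delta=\max_i\|\nabla f_i(x)-g_i\|$ and $\Gamma=f_0(x)-f_0(x^+)$. Then $x^+$ is strictly feasible, $\cR(x)\le\hat R+\delta$, and
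\[
\hat R^2\le8L\Gamma+64\delta^2,\qquad L\|x^+-x\|^2\le2\Gamma.
\]
\end{lemma}
\begin{proof}See Section~\ref{p:step}.\end{proof}

Taking $\delta=0$ gives $\cR(x^0)\le\sqrt{8L\Delta}$. Thus the radius bound in Assumption~\ref{a:noise} excludes only errors at or above the scale of a trivial guarantee.

\begin{algorithm}[t]
\caption{Feasible Descent with Probed Gradients}\label{alg}
\begin{algorithmic}[1]
\Require $x^0$, iteration count $N$, parameters $(k_i,r_i)$
\State $g_i\gets0$ for $0\le i\le m$
\For{$t=0,\dots,N-1$}
\State Call the oracle at $x^t$
\State Project each $g_i$ onto $\widehat{\nabla f}_i(x^t)+D_i$
\State Apply Lemma~\ref{l:corr} to each $e_i=\nabla f_i(x^t)-g_i$
\State $g_i\gets g_i+\hat e_i$ for $0\le i\le m$
\State Obtain $\hat R_t$ and $x^{t+1}$ from \eqref{eq:dir}--\eqref{eq:test}
\EndFor
\State Return $x^t$, where $t<N$ minimizes $\hat R_t$ (deterministic version) or is uniform (randomized version)
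\end{algorithmic}
\end{algorithm}

\begin{theorem}[Strict feasibility and accuracy]\label{t:upper}
Let Assumptions~\ref{a:class}--\ref{a:noise} hold, and let $m'$ be the number of distinct sets among $D_0,\dots,D_m$. With suitable parameters, the deterministic and randomized versions of Algorithm~\ref{alg} use at most $K$ calls and return $x$ satisfying, respectively,
\begin{align*}
\cR(x)&\lesssim\sqrt{m'}\,\max_i\Pd(D_i),\\
\E\,\cR(x)&\lesssim(m+1)\max_i\Pran(D_i).
\end{align*}
On every run, all queries are strictly feasible and $f_0(x^t)$ is nonincreasing.
\end{theorem}
\begin{proof}See Section~\ref{p:upper}.\end{proof}

The two theorems and Lemma~\ref{l:kkt} give the following characterization.

\begin{corollary}[Optimal accuracy]\label{c:main}
Under Assumptions~\ref{a:class}--\ref{a:noise}, with $n\ge5$, $m\ge1$, and $D_0=\dots=D_m=D$,
\begin{gather*}
\Ed\asymp\Pd(D),\\
\Pran(D)\lesssim\Er\lesssim(m+1)\Pran(D).
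\end{gather*}
The same bounds hold for $\cK$ on $\Lambda$-regular problems with $\Lambda\ge\Lambda_0$, with an extra factor $1+\Lambda$ in the upper bounds.
\end{corollary}

\section{Examples}
We work in the setting of Corollary~\ref{c:main}, with a set of radius $\epsilon\le\sqrt{L\Delta}$. The next lemma bounds $\omega_k$ by standard quantities.

\begin{lemma}[Bounds on the randomized width]\label{l:width}
If $D$ contains a centered Euclidean ball of radius $r$ and dimension at least $10^4(k+1)$, then $\omega_k(D)\ge r$. If a randomized algorithm with $k$ adaptive linear measurements recovers every $d\in D$ with mean error at most $\bar e$, then $\omega_k(D)\le3\bar e$.
\end{lemma}
\begin{proof}See Section~\ref{p:width}.\end{proof}

\paragraph{Ellipsoids}
By the Courant--Fischer theorem, $c_k$ is the $(k+1)$th largest semi-axis. Lemma~\ref{l:width} gives $\omega_k\ge c_{10^4(k+1)-1}$, so $\Pran\ge\Pd/100$. Hence $\Er\asymp\Ed$ for every ellipsoid and every $m$.

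For the Euclidean ball of~\cite{swf}, both have order $\eta+\min\{\epsilon,\sqrt n\,\eta\}$. A residual $\varepsilon$ below a small constant multiple of $\epsilon$ therefore costs $\Theta(nL\Delta/\varepsilon^2)$ calls. In contrast, the errors in the single-vehicle experiment of~\cite{swf} lie on a segment. If that segment is known, then $c_1=0$ and the optimal residual has order $\eta$.

Semi-axes $\epsilon j^{-\alpha}$, $j\in[n]$, with $\alpha>0$ model errors that are smooth along a trajectory. Balancing the terms of \eqref{eq:main} at $k+1\approx(\epsilon/\eta)^{2/(2\alpha+1)}$ gives
\[
\Ed\asymp\Er\asymp\epsilon^{\frac1{2\alpha+1}}(L\Delta/K)^{\frac\alpha{2\alpha+1}}
\]
for $1\le\epsilon/\eta\le n^{\alpha+1/2}$. Every exponent in $(0,\frac12)$ thus occurs as an optimal dimension-free rate.

\paragraph{The $\ell_1$ ball}
Let $D=\{d:\|d\|_1\le\epsilon\}$, $n\ge16$, and $\sqrt{\log n}\le\epsilon/\eta\le\sqrt n$. The Kashin--Garnaev--Gluskin theorem~\cite[Ch.~10]{fr} states that
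\[
c_k\asymp\epsilon\min\{1,\sqrt{\log(en/k)/k}\},\qquad 1\le k<n.
\]
Balancing at $k\approx(\epsilon/\eta)\sqrt{\log n}$ gives
\[
\Ed\asymp\big(\epsilon^2L\Delta\log n/K\big)^{1/4}.
\]
For $n\ge16k$, adaptive randomized recovery with $k$ measurements achieves mean error $\lesssim\epsilon\sqrt{\log\log(n/k)/k}$; see~\cite[Eq.~(6)]{kw}, which builds on~\cite{ipw}. Also, $D$ contains an $M$-dimensional ball of radius $\epsilon/\sqrt M$ for each $M\le n$. Lemma~\ref{l:width} yields
\[
1\lesssim\frac{\Er}{(\epsilon^2L\Delta/K)^{1/4}}\lesssim(m+1)(\log\log n)^{1/4}.
\]
For the upper bound, take $k=\lceil(\epsilon/\eta)\sqrt{\log\log n}\rceil$. If $k>n/16$, then $n$ is bounded and the deterministic bound suffices. For fixed $m$, the advantage of randomization is therefore unbounded as $n\to\infty$.

\section{Conclusion}
Under Assumptions~\ref{a:class}--\ref{a:noise} with a common uncertainty set and $n\ge5$, Gelfand widths determine the optimal deterministic accuracy. Keeping every query feasible costs only a constant factor. For general sets, our randomized bounds differ by a factor $m+1$, and we do not know whether it can be removed. The hard instances have a nonconvex feasible set, and their gradients and MFCQ margin scale with the target residual. They do not settle the unconstrained case or that of convex constraints. The upper bounds rely on exact values and do not count the work of selecting probes.

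\section{Appendix}

\subsection{Proof of Lemma~\ref{l:kkt}}\label{p:kkt}
For $0\le t\le1$ we have $tR(x,\mu)\le R(x,t\mu)\le R(x,\mu)$. Normalizing the multipliers therefore gives $\cR\le\cK$. Now let $\mu$ attain $\cR(x)$, and put $G=\|\nabla f_0(x)\|$. If $\mu_0\ge1/(2+2\Lambda)$, then $\cK\le\cR/\mu_0$ proves the claim. Otherwise, the triangle inequality gives
\[
\cR(x)\ge(1-\mu_0)G/\Lambda-\mu_0G\ge G/(2\Lambda),
\]
while $\cK(x)\le G$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{l:geo}}\label{p:geo}
\emph{Smoothness.} Since $a$ and $a'$ vanish at $0$ and $1$, the gradients of $q$ and $f_0$ are locally Lipschitz across stages. The first derivatives of $f_0$, and almost everywhere its second derivatives, are bounded in operator norm by an absolute constant. The same holds for $q$ on $\{q\le4\}$, where
\[
\|p-P(z)\|\le2,\quad\|y\|\le6,\quad|\sigma|\le24,\quad(z-T)_+\le2.
\]
Outside this set, $\nabla f_1=\phi'(q)\nabla q$ vanishes. This gives the bounds involving $\ell$. Moreover, $f_0(0)=0$ and $f_0\ge-z\ge-T-\sqrt3$ on $\mathcal F$, with equality at $(T+\sqrt3,P(T),0)$.

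\emph{No exact stationary point.} Let $x\in\mathcal F$ with $z\le T$. If $a\Psi'(\sigma)\ne0$, then $\nabla_yf_0\ne0$. Otherwise $a=a'=0$ or $\Psi(\sigma)=0$, and so $\partial_zf_0=-1$. In either case $\nabla f_0\ne0$.

Suppose next that $2\le q\le3$ and $\mu\nabla f_0+\nabla q=0$ for some $\mu\ge0$. The $p$- and $y$-blocks give $p=P(z)$ and
\[
y=\tfrac92a\big(|\psi'(\sigma)|+\mu|\Psi'(\sigma)|\big)\bar v_j.
\]
Both derivatives vanish on $[2,\infty)$, and $\|\bar v_j\|\ge1$. Hence
\begin{equation}\label{eq:crit}
\tfrac92a|\psi'|\le\sigma<2,\qquad\|y\|<2,\qquad\tfrac{14}9\le a\psi\le3.
\end{equation}
For an uncertain constraint, the first inequality reads $36a(2-\sigma)\le\sigma$. It implies $a\psi\le\sigma(2-\sigma)/9\le\frac19$, a contradiction.

For an uncertain objective, the definitions give
\[
|\psi'|=\pi\sqrt{\psi(4-\psi)},\qquad |a'|=3\pi\sqrt{a(1-a)},
\]
and $\Psi\ge4\psi/\pi^2$. If $a\ge0.9$, then $\psi\in[\frac{14}9,\frac{10}3]$, so $|\psi'|\ge\pi$, contradicting \eqref{eq:crit}. If $a<0.9$, then $\psi\le4$ gives $a\ge\frac7{18}$. Thus $|a'|>2.8$ and $\Psi>0.6$. The $z$-block of the equation is
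\[
\mu=a'(\psi+\mu\Psi).
\]
Its right side is negative when $a'<0$ and exceeds $\mu$ when $a'>0$. This is again a contradiction.

\emph{Uniformity.} Rotate the $p$- and $y$-blocks so that the pairs $(p-P(z),\xi_j)$ and $(y,\bar v_j)$ lie in fixed planes. Then $q$, $\nabla q$, and $\nabla f_0$ are continuous functions of $z-j\in[0,1]$ and four planar vectors. The conditions $q\le3$, $\|\xi_j\|\le9$, and $1\le\|\bar v_j\|\le4$ define a compact set of these data, independent of $n$, $s$, and $T$. The preceding argument applies throughout this set. Points with $z<0$ have the same data as points with $z=0$.

Consequently, there is an absolute $\kappa\in(0,\frac13]$ such that, on $\mathcal F\cap\{z\le T\}$, we have $\|\nabla f_0\|\ge\kappa$ and
\[
\|\mu_0\nabla f_0+\mu_1\nabla q\|\ge\kappa(\mu_0+\mu_1)\quad\text{if }q\ge2,
\]
for all $\mu_0,\mu_1\ge0$. Since $\phi'\ge0$ and $\phi'(q)=0$ for $q\le2$, property 3 follows.

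Finally, $\|\nabla q\|\ge\kappa$ whenever $2\le q\le3$. For $z\le T$ this was just shown, and for $z>T$ it follows from $\|\nabla q\|^2\ge4q/9$. Property 2 now follows from $\phi'^2+|\phi|\ge1$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{l:hide}}\label{p:hide}
A point of stage $j$ \emph{opens} that stage if $\|y\|<6$ and $\bar v_j^\top y>1$. Both types of instance have three properties.
\begin{itemize}
\item[(H1)] If $q\ge4$, the reply for $f_1$ is $(1,0)$. If $q<4$, then $\|p-P(z)\|<2$. If in addition $z-j\in[\frac13,\frac23]$, the point opens stage $j$.
\item[(H2)] The steps $\xi_j,\dots,\xi_{T-1}$ affect only replies for $f_1$, and only at $z>j+\frac13$.
\item[(H3)] The key $v_j$ affects only replies in stage $j$. At a point that does not open the stage, it enters only through $\sigma$ and its first $s+4$ coordinates.
\end{itemize}
For (H1), note that $\psi\ge4$ on $(-\infty,1]$. For (H3), subtracting $\theta v_j$ cancels the multiple of $\bar v_j$ in the uncertain gradient. When the objective is uncertain, the term $\phi'(q)a\psi'(\sigma)\bar v_j$ of the exact gradient $\nabla f_1$ vanishes unless the point opens the stage.

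\emph{Steps.} A maximal $4$-separated subset of the ball of radius $8$ in $\R^s$ has at least $2^s$ points, by volume. Let $A$ consist of $2^s$ of them. Draw the steps independently and uniformly from $\{-2,2\}^3\times A$. A sum $Z_t$ of $t\ge1$ steps satisfies
\begin{equation}\label{eq:anti}
\sup_p\Pr(\|Z_t-p\|<2)\le2^{-s}t^{-3/2}.
\end{equation}
Indeed, each of the first three coordinates lies on a lattice of spacing $4$ and has atoms of mass at most $t^{-1/2}$. For the remaining block, condition on all but one step; at most one element of $A$ then qualifies. These four parts are independent.

Treat the output as query $K+1$. For $s\ge4$, choose the keys as follows.

\emph{Keys for a deterministic method.} Answer the first $2^{s-3}$ queries in stage $j$ as if $\sigma$ and the first $s+4$ coordinates of $v_j$ were zero. By (H3), this specifies the replies. Fix $v_j$ when one more query arrives in that stage, or when the run ends. At most $k'$ homogeneous linear conditions have been imposed, so $V$ contains a unit vector that satisfies them. Select it by a fixed rule depending only on these conditions. For each choice of the steps, the resulting instance reproduces the whole run.

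\emph{Keys for a randomized method.} Take a law on $V[2]$ showing that $2$ is $k'$-hard. A strategy can read the first $s+4$ coordinates of $v$ and guess the direction of that block. Hence the block has mean squared norm at most $4\beta$. Since $\|v\|\ge2$, Markov's inequality gives $\Pr(\|\bar v\|<1)\le4\beta/3<\frac12$. Draw the keys from this law conditioned on $\|\bar v\|\ge1$, independently of each other and of the steps. Every $k'$-probe strategy then satisfies
\begin{equation}\label{eq:key}
\Pr\big(S(v_j)^\top v_j>\tfrac16\big)\le36\cdot8\beta<\tfrac18.
\end{equation}

\emph{Charging queries to stages.} Let $J(z)$ be the number of stages $l$ with $l+\frac23\le z$. Define
\[
W_j(x)=\begin{cases}
0,&z<j,\\
2^{-s},&j\le z<j+1,\\
2^{-s}(J(z)-j)^{-3/2},&z\ge j+1.
\end{cases}
\]
For every $x$,
\[
\sum_jW_j(x)\le2^{-s}\Big(1+\sum_{t\ge1}t^{-3/2}\Big)<4\cdot2^{-s}.
\]
Let $\Sigma_j$ be the total $W_j$-weight of the queries. We claim that
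\begin{equation}\label{eq:cut}
\Pr(\text{success and }\Sigma_j\le\tfrac18)\le\tfrac14.
\end{equation}

Fix $j$. Consider a \emph{truncated run}, in which the reply for $f_1$ is replaced by $(1,0)$ whenever $z>j+\frac13$. It uses the same seed and keys, or in the deterministic case the same rule for choosing keys. Keep its longest initial segment of queries with total $W_j$-weight at most $\frac18$. At most $2^s/8$ kept points lie in stage $j$.

Suppose the event in \eqref{eq:cut} occurs. The true run then has a first query with $z>j+\frac13$ and $q<4$. By (H1), the two runs make the same queries up to and including this one, and it is kept. Again by (H1), one of the following holds for this query:
\begin{itemize}
\item[(a)] it opens stage $j$;
\item[(b)] $z\ge j+\frac23$ and $\|p-P(z)\|<2$.
\end{itemize}

By (H2), the truncated run and $\xi_0,\dots,\xi_{j-1}$ are jointly independent of $\xi_j,\dots,\xi_{T-1}$. For $z\ge j+\frac23$, the sum $P(z)$ contains $J(z)-j\ge1$ of the latter steps with coefficient one. Condition on the truncated run and apply \eqref{eq:anti}. Each kept point $x$ satisfies (b) with probability at most $W_j(x)$. By a union bound, case (b) contributes at most $\frac18$.

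Case (a) is impossible for $s=0$, because no kept point lies in stage $j$. It is also impossible for a deterministic method: $\Sigma_j\le\frac18$ forces $\sigma=0$ at every query in that stage.

For a randomized method with $s\ge4$, fix the seed, the steps, and all keys except $v_j$. By (H3), a strategy can simulate the kept segment up to its first point that opens stage $j$. It reads $s+4$ coordinates of $v_j$ and makes one probe for each kept point in that stage, so it uses at most $k'$ probes. At an opening point, it guesses $(0,0,y/6)$. By \eqref{eq:key}, case (a) contributes at most $\frac18$. This proves \eqref{eq:cut}.

It follows that $\E\Sigma_j\ge\frac18(\Pr(\text{success})-\frac14)$. Summing over $j$ gives
\[
\tfrac T8\big(\Pr(\text{success})-\tfrac14\big)\le4(K+1)2^{-s}\le\tfrac T{32}.
\]
Thus $\Pr(\text{success})\le\frac12$, and averaging yields the required instance.\hfill$\blacksquare$

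\subsection{Proof of Theorem~\ref{t:lower}}\label{p:lower}
Use the uncertain objective if $i=0$. Otherwise, use the uncertain constraint and relabel so that $i=1$. Let $w_k$ denote $c_k(D_i)$ or $\omega_k(D_i)$, as appropriate, and let $\Phi$ be the corresponding minimum.

Let $k$ be the least index with $\eta\sqrt{k+1}\ge w_k$. Set $s=0$ if $k<16$, and $s=\lfloor\log_2k\rfloor$ otherwise. In both cases,
\[
\Phi\le2\eta\sqrt{k+1}\le8\cdot2^{s/2}\eta.
\]
If $s\ge4$, then $k'<2^s\le k$, and so
\begin{equation}\label{eq:wide}
\sqrt{L\Delta}\ge w_{k'}\ge w_{k-1}>\eta\sqrt k\ge2^{s/2}\eta.
\end{equation}
This implies $n\ge s+5$ and $2^s\le K$. Both inequalities also hold for $s=0$.

Put $T=\lceil128(K+1)2^{-s}\rceil$ and $\varepsilon=2^{s/2}\eta/(17\ell)$, so that $\varepsilon\gtrsim\Phi$. Rescale \eqref{eq:hard} to
\[
F_l(x)=\frac{\ell\varepsilon^2}{L}\,f_l\Big(\frac{Lx}{\ell\varepsilon}\Big),\qquad0\le l\le m,
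\]
and multiply the estimates by $\varepsilon$. The new gradients are $L$-Lipschitz. Since $T+2\le259K2^{-s}$, the objective gap is at most $\ell\varepsilon^2(T+2)/L\le\Delta$.

For $s\ge4$, let $V=D_i/(\ell\varepsilon)$. Its width of index $k'$ exceeds $2$ by \eqref{eq:wide}. For keys in $V$, the rescaled error $\varepsilon\theta v_j$ lies in $D_i$, because $|\theta|\le\ell$. For $s=0$, use exact gradients. Lemma~\ref{l:hide} applies in either case.

At a feasible point, Lemma~\ref{l:geo} gives, for $\mu$ in the simplex with $\mu_0=0$,
\[
R(x,\mu)^2\ge\varepsilon^2(\mu_1^2\kappa^2+1-\mu_1)\ge\kappa^2\varepsilon^2.
\]
Hence MFCQ holds, and the instance is $\Lambda_0$-regular with $\Lambda_0=\ell/\kappa$. If the method fails with a feasible output, every Lagrangian gradient there has norm at least $\kappa\varepsilon$. Lemma~\ref{l:kkt} then gives $\cR\ge\kappa\varepsilon/(2+2\Lambda_0)$.\hfill$\blacksquare$

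\subsection{Proof of Lemma~\ref{l:corr}}\label{p:corr}
\emph{Deterministic correction.} Choose $E$ of codimension at most $k$ such that $D\cap E$ has radius less than $r$. Let $(y_t)$ be a basis of $E^\perp$. By compactness, there is $\zeta>0$ such that every $d\in D$ with $|y_t^\top d|\le\zeta$ for all $t$ has $\|d\|<r$. Probe along the basis with tolerance $\zeta$. Let $\hat e$ be the point of least norm in $2D$ that is consistent with the answers. Applying the implication to $(e-\hat e)/4\in D$ proves part 1.

\emph{A stable strategy at each scale.} Let $\bar r>\omega_k(D)$ with $D[\bar r]$ nonempty. For every law on $D[\bar r]$, some strategy has expected payoff $\E(S(d)^\top d)^2>\beta\bar r^2$. We may take its decision maps to be continuous. Indeed, by Lusin's theorem, each map is continuous on a compact set that contains its input with probability arbitrarily close to one. Extend these restrictions by Tietze's theorem and project onto the unit ball. The run changes with arbitrarily small probability, and the payoff is bounded.

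Let $H\subset C(D[\bar r])$ be the convex hull of the payoff functions of continuous strategies. It meets the open convex set $\{g:\min g>\beta\bar r^2/2\}$. Otherwise, the Hahn--Banach and Riesz theorems would give a probability law under which every member of $H$ has mean at most $\beta\bar r^2/2$, contrary to the previous paragraph.

Thus a finite mixture of continuous strategies has expected payoff greater than $\beta\bar r^2/2$ at every $d\in D[\bar r]$. By uniform continuity, this remains true under arbitrary probe errors within some positive tolerance.

\emph{Randomized correction.} Put $d=e/2$. Draw a standard Gaussian vector $\xi$ and measure $\xi^\top d$ with tolerance $r/4$. Select $\bar r\in\{r,2r,4r,\dots\}$ such that the absolute value of the answer lies in $[\bar r,2\bar r)$. Run the mixture for $\bar r$ on $d$ to obtain a guess $y$. If no such $\bar r$ exists, or if $D[\bar r]$ is empty, take $y=0$. Finally, measure $y^\top e$ with tolerance $r$, call the answer $\lambda$, and return $\hat e=\lambda y$. Since $\|y\|\le1$,
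\begin{equation}\label{eq:contract}
\|e-\hat e\|^2\le\|e\|^2-(y^\top e)^2+r^2.
\end{equation}
If $\|d\|<r$, this proves part 2 because $4\gamma\le1$.

Otherwise, let $\bar r$ be the scale with $\bar r\le\|d\|<2\bar r$. It is selected whenever $|\xi^\top d|\in[\frac54\bar r,\frac74\bar r)$. This requires the absolute value of a standard normal variable to lie in a subinterval of $[0,\frac74]$ of length at least $\frac14$, an event of probability at least $\frac1{25}$. Therefore
\[
\E(y^\top e)^2\ge\tfrac1{25}\cdot2\beta\bar r^2\ge\gamma\|e\|^2,
\]
and \eqref{eq:contract} completes the proof.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{l:step}}\label{p:step}
Write the maximum in \eqref{eq:dir} as a maximum over the simplex, and exchange it with the minimum. With $g_\mu=\sum_i\mu_ig_i$, we obtain
\[
\hat R^2=\min_\mu\Big\{\|g_\mu\|^2+4L\sum_{i=1}^m\mu_i|f_i(x)|\Big\},
\]
and $u=-g_\mu/(2L)$ at a minimizer. Hence $\|u\|\le\hat R/(2L)$, and the triangle inequality gives $\cR(x)\le\hat R+\delta$. If $u=0$, then $\hat R=0$ by \eqref{eq:dir}, and the claims hold.

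If the step is accepted, smoothness and \eqref{eq:dir}--\eqref{eq:test} give
\begin{align*}
f_i(x+u)-f_i(x)&\le g_i^\top u+L\|u\|^2+\hat R^2/(8L)\\
&\le-b_i-\hat R^2/(8L).
\end{align*}
So $x^+$ is strictly feasible, and $\Gamma\ge\hat R^2/(8L)\ge L\|u\|^2/2$.

If it is rejected, then $\Gamma=0$ and
\[
\frac{\hat R^2}{8L}<\delta\|u\|+\frac{L\|u\|^2}4\le\frac{\delta\hat R}{2L}+\frac{\hat R^2}{16L}.
\]
This gives $\hat R<8\delta$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{t:upper}}\label{p:upper}
Let $\Phi$ be the relevant maximum in the statement. For each $i$, let $k_i$ attain the minimum for $D_i$, and let $r_i$ be the corresponding width plus $\eta$. Then $r_i\le\Phi$ and $(k_i+1)\eta^2\le\Phi^2$. After the projection, $e_i\in D_i-D_i=2D_i$, so Lemma~\ref{l:corr} applies.

Let $Q$ bound the number of calls per iteration. In the deterministic version, equal sets share their probes. We can then take $Q=2+\sum k_i$, summed over distinct sets, so $Q\eta^2\le2m'\Phi^2$. In the randomized version, take $Q=2+\sum_{i=0}^m(k_i+2)$, so $Q\eta^2\le4(m+1)\Phi^2$.

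Set $N=\lfloor K/Q\rfloor$. If $N=0$, return $x^0$, for which $\cR(x^0)^2\le8L\Delta\le8Q\eta^2$. Otherwise, $L\Delta/N\le2Q\eta^2$.

Feasibility and monotonicity follow from Lemma~\ref{l:step} and the definition of a probe. Let $e_i^t$ be the error after correction at iteration $t$, and put $\delta_t=\max_i\|e_i^t\|$. Summing Lemma~\ref{l:step} gives
\begin{equation}\label{eq:sum}
\sum_{t<N}\hat R_t^2\le8L\Delta+64\sum_{t<N}\delta_t^2
\end{equation}
and $\sum_{t<N}L^2\|x^{t+1}-x^t\|^2\le2L\Delta$.

In the deterministic version, $\delta_t\le4\Phi$. The output therefore satisfies $\cR\le\sqrt{8L\Delta/N}+36\Phi\lesssim\sqrt{m'}\,\Phi$.

In the randomized version, projection onto a convex set containing the true gradient cannot increase the error. Before correction at iteration $t+1$, the error is thus at most $\|e_i^t\|+L\|x^{t+1}-x^t\|$. Lemma~\ref{l:corr} and Young's inequality give
\begin{align*}
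\E\|e_i^{t+1}\|^2\le{}&(1-\tfrac\gamma2)\E\|e_i^t\|^2\\
&+\tfrac2\gamma L^2\E\|x^{t+1}-x^t\|^2+2\Phi^2.
\end{align*}
Also, $\E\|e_i^0\|^2\le4\rho_i^2+2\Phi^2$ and $\rho_i^2\le L\Delta$. Summing over $t$ and $i$ yields
\[
\sum_{t<N}\E\delta_t^2\lesssim(m+1)(L\Delta+N\Phi^2).
\]
By \eqref{eq:sum} and $\cR(x^t)\le\hat R_t+\delta_t$, a uniformly chosen iterate satisfies $\E\cR^2\lesssim(m+1)^2\Phi^2$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{l:width}}\label{p:width}
Let $d$ be uniform on the boundary sphere of the given ball, which spans a subspace of dimension $M$. Project $y_1,\dots,y_{k+1}$ onto this subspace and orthonormalize them in order, inserting a new unit vector whenever one is dependent. By rotation invariance, the coordinates of $d$ in this adaptively chosen system have the same law as in a fixed one. Hence $\E(S(d)^\top d)^2\le(k+1)r^2/M\le\beta r^2$.

For the second claim, let $\hat d$ be the recovered vector. Guess $y=\hat d/\|\hat d\|$, or $y=0$ if $\hat d=0$. Then $y^\top d\ge\|d\|-2\|\hat d-d\|$. If $r$ is $k$-hard, averaging over its law and over the seed gives $r-2\bar e\le\E\,y^\top d\le\sqrt\beta\,r$. Thus $r\le3\bar e$.\hfill$\blacksquare$

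\end{document}
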